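# An Integral Test for the Parameter in Stabilized Sequential Quadratic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hager proved that the stabilized sequential quadratic programming method converges locally without a constraint qualification, provided that the stabilization parameter is small but at least a multiple of the primal error. Later work weakened his second-order hypothesis and kept a lower bound of this order. Assuming only Lipschitz second derivatives and the usual second-order sufficient condition at one multiplier, we show that the parameter can be almost as small as the square of the primal error. The squared primal error divided by the parameter may be as large as $\psi(t)$, where $t$ is the primal-dual error and $\psi\le 1/2$ is a nondecreasing function with $\int_0^1\psi(t)\,dt/(t\log(1/\psi(t)))<\infty$. Under the normalization $\psi(t)\ge\min\{t^{1/3},1/2\}$, this test is also necessary for the iterates to remain near the given solution and multiplier, in every such problem with strict complementarity whose reduced Hessian depends on the multiplier.

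**Keywords:** stabilized SQP, degenerate optimization, stabilization parameter, superlinear convergence, critical multipliers

## 1. Introduction

This paper concerns the nonlinear program

$$\text{minimize } f(z)\quad\text{subject to } c(z)\le 0,\quad z\in\mathbf R^n, \tag{1}$$

with $c:\mathbf R^n\to\mathbf R^m$ and Lagrangian $\mathcal L(z,\lambda)=f(z)+\lambda^Tc(z)$. Given an iterate $(z_k,\lambda_k)$, put $Q_k=\nabla_z^2\mathcal L(z_k,\lambda_k)$ and $A_k=\nabla c(z_k)$. Wright's stabilized sequential quadratic programming (SQP) method [13] selects a parameter $\rho_k>0$ and obtains the next iterate from

$$\min_z\max_{\lambda\ge0}\ (z-z_k)^T\nabla f(z_k)+\tfrac12(z-z_k)^TQ_k(z-z_k)+\lambda^T\big(c(z_k)+A_k(z-z_k)\big)-\tfrac12\rho_k\|\lambda-\lambda_k\|^2. \tag{2}$$

The inner maximum, denoted $\Phi_k(z)$, is attained only at

$$\Lambda_k(z)=\max\{0,\ \lambda_k+(c(z_k)+A_k(z-z_k))/\rho_k\},$$

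and $\nabla\Phi_k(z)=\nabla_z\mathcal L(z_k,\Lambda_k(z))+Q_k(z-z_k)$. We call $(z,\Lambda_k(z))$ a *stationary pair* when this gradient vanishes. Our question is how small $\rho_k$ may be.

Fix a feasible point $z_*$, with multiplier set

$$\mathcal M=\{\lambda\ge0:\ \nabla_z\mathcal L(z_*,\lambda)=0,\ \lambda^Tc(z_*)=0\},$$

and fix $\lambda_*\in\mathcal M$. Let $\mathcal A_+=\{i:(\lambda_*)_i>0\}$ and $\mathcal A_0=\{i:c_i(z_*)=0=(\lambda_*)_i\}$. Strict complementarity means that $\mathcal A_0$ is empty. Put $Q=\nabla_z^2\mathcal L(z_*,\lambda_*)$ and $A=\nabla c(z_*)$, and let $B$ consist of the rows of $A$ indexed by $\mathcal A_+$. Our basic hypotheses are these:

- (A1) The second derivatives of $f$ and $c$ exist and are Lipschitz continuous near $z_*$.
- (A2) $w^TQw>0$ for every $w\ne0$ such that $Bw=0$ and $(Aw)_i\le0$ for $i\in\mathcal A_0$.

Condition (A2) is the usual second-order sufficient condition. Its *strong form* requires $w^TQw>0$ for every $w\neq 0$ with $Bw=0$. The primal, dual and total errors are

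$$e_k=\|z_k-z_*\|,\qquad d_k=\operatorname{dist}(\lambda_k,\mathcal M),\qquad E_k=e_k+d_k.$$

Under (A1) and the strong form of (A2), Hager [5, Theorem 1] shows that if $\sigma_0$ is large, $\sigma_1$ is small, and

$$\sigma_0e_k\le\rho_k\le\sigma_1, \tag{3}$$

then iterates that start near $(z_*,\lambda_*)$ remain near it and satisfy

$$E_{k+1}\le\beta(e_k^2+d_k^2+\rho_kd_k) \tag{4}$$

for a constant $\beta$.

Subsequent work has mainly addressed the second-order hypothesis and the class of problems. Fernández and Solodov [2], using the framework of Fischer [3], proved superlinear convergence under (A2) alone. Izmailov and Solodov [8] showed that a noncritical multiplier suffices for equality constraints, although with inequalities the subproblems may then be unsolvable. Hang and Sarabi [7] extended these results to composite problems. Wu, Wang and Hu [15] studied the primal rate, and bounded the step to every stationary pair in a fixed primal-dual neighborhood. In [2, 7, 8, 15] the parameter has the order of $E_k$. Wright [14] uses the larger order $E_k^\theta$ with $\theta<1$, and the Hilbert space theorem of Uihlein and Wollner [12] retains (3). We know of no convergence theorem under (A1) and (A2) alone in which $\rho_k/e_k$ may tend to zero.

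A variant of the example in [5] shows what happens below the range (3). Consider

$$\text{minimize } -z^2\quad\text{subject to } z^2\le0. \tag{5}$$

Every $\lambda\ge0$ is a multiplier at $z_*=0$, and (A2) holds when $\lambda_*>1$. Here and throughout the paper, let

$$\delta_k=e_k^2/\rho_k .$$

If $\mu_k=\lambda_k-1$ is positive, then the solution of (2) is given by

$$z_{k+1}=\frac{\delta_kz_k}{\mu_k+2\delta_k},\qquad \mu_{k+1}=\mu_k-\frac{\delta_k\mu_k}{\mu_k+2\delta_k}. \tag{6}$$

When $\delta_k$ is small relative to $\mu_k$, the step reduces the error by a factor of order $\delta_k$, and it moves the multiplier along $\mathcal M$ by about $\delta_k$. If $\delta_k$ is a positive constant, however small, these movements accumulate: $\mu_k\to0$ and $z_{k+1}/z_k\to1/2$.

We determine when this drift stays small. Theorem 1 replaces the lower bound in (3) by any bound that passes an integral test. For example, with $L=\log(1/E_k)$ and any $\theta>0$, it admits

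$$\rho_k\ge e_k^2\,L\,(\log L)^\theta .$$

It needs only (A1) and (A2), and it applies to every stationary pair whose primal part lies in a fixed ball. Theorem 2 shows that the test is necessary whenever strict complementarity holds and the reduced Hessian depends on the multiplier. For every such problem, the bound above with $\theta=0$ is insufficient. Theorem 3 extends the convergence result to noncritical multipliers, with solvability of the subproblems proved under strict complementarity.

Several tools come from earlier work. We use the error bounds of [6, 8], a coercivity argument of the kind used in [2, 5], and the monotonicity argument of proximal point theory [11]. The balance between linearization error and regularization is familiar from the Levenberg–Marquardt method, which admits a range of powers of the residual [1, 4]. The drift in (6) is related to the attraction of Newton methods to critical multipliers [10]. The main new steps are the summation of the drift in Section 2, and a potential function in Section 4 which shows that the drift cannot cancel.

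## 2. Convergence theory

Norms of vectors are Euclidean, $\|(z,\lambda)\|=\|z\|+\|\lambda\|$, and $\mathcal B_r(\cdot)$ is a closed ball of radius $r$. The letter $\beta$ stands for positive constants that may change from line to line. They do not depend on $k$ or $\rho_k$, and they remain valid when the radii below or $\sigma_1$ are reduced.

A *gauge* is a nondecreasing function $\psi:[0,\infty)\to[0,1/2]$ with $\psi(t)\ge\min\{t^{1/3},1/2\}$. We associate with it the integral

$$I(s)=\int_0^s\frac{\psi(t)}{\log(1/\psi(t))}\,\frac{dt}{t}$$

and the parameter range

$$0<\rho_k\le\sigma_1,\qquad e_k^2\le\psi(E_k)\,\rho_k. \tag{7}$$

The lower bound imposed on $\psi$ costs nothing in the convergence theorem. Replacing a nondecreasing function by its maximum with $\min\{t^{1/3},1/2\}$ widens the range (7) and preserves the finiteness of $I$.

**Theorem 1.** *Suppose that (A1) and (A2) hold. There are positive constants $r$, $\sigma_1$ and $\bar\beta$ with the following property. For every gauge with $I(1)<\infty$ and every $\epsilon>0$, there is $\epsilon'>0$ such that (a)–(c) hold whenever $(z_0,\lambda_0)\in\mathcal B_{\epsilon'}(z_*,\lambda_*)$, each $\rho_k$ satisfies (7), and each $(z_{k+1},\lambda_{k+1})$ is any stationary pair of (2) with $z_{k+1}\in\mathcal B_r(z_*)$.*

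*(a) Such a pair exists at every step, and $\Phi_k$ has a local minimizer in the interior of $\mathcal B_r(z_*)$. Under the strong form of (A2), the pair is unique and $z_{k+1}$ is a strict local minimizer.*

*(b) The iterates stay in $\mathcal B_\epsilon(z_*,\lambda_*)$ and converge to a point of $\{z_*\}\times\mathcal M$.*

*(c) For every $k$,*

$$E_{k+1}\le\bar\beta\left(\rho_kd_k+e_kE_k+\frac{e_k^3}{\rho_k}\right)\le\tfrac12E_k. \tag{8}$$

Near the solution, (3) implies (7) for every $\sigma_0>0$ and every gauge, and then (8) implies (4). Thus Theorem 1 contains the convergence theorem of [5].

Strictness in (a) can fail under (A2). Take $f(z)=x^2/2+x^3/3$, where $x$ is the sum of the components of $z\in\mathbf R^2$, and take $c(z)=-z$. If $\lambda_k=0$ and $x_k\ne0$ is small, then $\Phi_k$ is minimized on the segment $\{z\ge0:x=x_k^2/(1+2x_k)\}$.

For the converse, we assume that the reduced Hessian depends on the multiplier:

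- (A3) For some $v$ with $Bv=0$, the function $\lambda\mapsto v^T\nabla_z^2\mathcal L(z_*,\lambda)v$ is not constant on $\mathcal M$.

**Theorem 2.** *Suppose that (A1)–(A3) and strict complementarity hold. There are positive constants $\epsilon_*$ and $\bar\delta$ and a unit vector $v_*$ with the following property. Let $\psi$ be a gauge with $I(1)=\infty$, let $0<s\le\bar\delta^3$, and take*

$$(z_0,\lambda_0)=(z_*+sv_*,\lambda_*),\qquad \rho_k=\frac{e_k^2}{\min\{\psi(e_k),\bar\delta\}}. \tag{9}$$

*Then the iterates leave $\mathcal B_{\epsilon_*}(z_*,\lambda_*)$ after finitely many steps, whichever stationary pairs are selected. Until they leave, $\rho_k\le s$ and (7) holds.*

For each problem of this kind, therefore, the conclusion of Theorem 1 holds for a gauge if and only if $I(1)<\infty$. Suppose, for instance, that $\psi(t)=L^{-1}(\log L)^{-\theta}$ near zero, where $L=\log(1/t)$. Then $I(1)$ is finite exactly when $\int^\infty dL/(L(\log L)^{1+\theta})$ is finite, that is, when $\theta>0$.

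If strict complementarity holds and both $B$ and $B^T$ have nontrivial null spaces, then (A3) fails only when the constraint Hessians lie in a proper linear subspace. We make no claim of necessity when (A3) or strict complementarity fails.

The multiplier $\lambda_*$ is *noncritical* if $w=0$ in every solution $(w,\eta)$ of

$$Qw+A^T\eta=0,\quad Bw=0,\quad \min\{\eta_i,-(Aw)_i\}=0\ \ (i\in\mathcal A_0),\quad \eta_i=0\ \ (i\notin\mathcal A_+\cup\mathcal A_0).$$

Any such solution has $w^TQw=0$, so (A2) implies noncriticality. Define the residual

$$R(z,\lambda)=\|\nabla_z\mathcal L(z,\lambda)\|+\|\min\{\lambda,-c(z)\}\|.$$

We use the following known error bound; see [8] and [9, Proposition 1.43], and [6] for the case of (A2). If (A1) holds and $\lambda_*$ is noncritical, then

$$\|z-z_*\|+\operatorname{dist}(\lambda,\mathcal M)\le\beta R(z,\lambda)\quad\text{for all }(z,\lambda)\text{ near }(z_*,\lambda_*). \tag{10}$$

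The reverse inequality holds with another constant, because $R$ is locally Lipschitz and vanishes on $\{z_*\}\times\mathcal M$.

**Theorem 3.** *Suppose that (A1) holds and $\lambda_*$ is noncritical. Then parts (b) and (c) of Theorem 1 remain valid for every sequence of stationary pairs chosen in $\mathcal B_r(z_*,\lambda_*)$. If strict complementarity holds, then each subproblem has exactly one such pair.*

Theorem 1 rests on an estimate for a single step, which we prove in Section 3.

**Lemma 1.** *Suppose that (A1) and (A2) hold. There are positive constants $r$, $\sigma_1$, $\epsilon_0$ and $\bar\beta\ge1$ such that, if*

$$(z_k,\lambda_k)\in\mathcal B_{\epsilon_0}(z_*,\lambda_*),\qquad 0<\rho_k\le\sigma_1,\qquad\delta_k\le\epsilon_0, \tag{11}$$

*then part (a) of Theorem 1 holds at step $k$, and every stationary pair with $z_{k+1}\in\mathcal B_r(z_*)$ satisfies (8) and*

$$\|\lambda_{k+1}-\lambda_k\|\le\bar\beta(d_k+\delta_k). \tag{12}$$

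**Proof of Theorem 1.** Reduce $\epsilon_0$ so that $\epsilon_0\le\epsilon$ and $36\bar\beta^2\epsilon_0\le1$. Suppose that (11) holds for $0\le k\le l$. By (8), $E_k$ is nonincreasing and $E_k\le2^{-k}E_0$ for $k\le l+1$. We first bound the sum of the $\delta_k$, and then show that (11) persists.

*Part 1 (Total drift).* Let $J=\{k\le l:\delta_k>E_k\}$. The indices outside $J$ contribute at most $2E_0$ to $\sum_{k\le l}\delta_k$. If $i\in J$, then $E_i>0$ and $\rho_i=e_i^2/\delta_i\le E_i<\delta_i$. Hence (8) gives

$$E_{i+1}\le\bar\beta(\rho_i+E_i+\delta_i)E_i\le3\bar\beta\delta_iE_i. \tag{13}$$

We claim that consecutive elements $i<j$ of $J$ satisfy

$$\delta_j\le\tfrac12\delta_i+2\big(I(E_i)-I(E_j)\big). \tag{14}$$

This is clear if $\delta_j\le\delta_i/2$. Otherwise, (13) and the choice of $\epsilon_0$ give

$$E_j\le E_{i+1}\le6\bar\beta\delta_jE_i\le\sqrt{\delta_j}\,E_i .$$

By (7), $\psi(t)\ge\delta_j$ for $t\ge E_j$. Since $x/\log(1/x)$ is increasing on $(0,1)$,

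$$I(E_i)-I(E_j)\ge\frac{\delta_j}{\log(1/\delta_j)}\log\frac{E_i}{E_j}\ge\frac{\delta_j}2 ,$$

which proves (14).

At the first element of $J$ we have $\delta_j\le\psi(E_0)$. Summing (14) therefore gives $\sum_J\delta_j\le\psi(E_0)+\frac12\sum_J\delta_j+2I(E_0)$. Consequently,

$$\sum_{k=0}^l\delta_k\le2E_0+2\psi(E_0)+4I(E_0). \tag{15}$$

*Part 2 (Containment and convergence).* By (12) and (15),

$$\sum_{k=0}^l\|\lambda_{k+1}-\lambda_k\|\le\bar\beta\big(4E_0+2\psi(E_0)+4I(E_0)\big). \tag{16}$$

Moreover, $e_{l+1}\le E_0\le\epsilon'$, and both $\delta_0$ and $\delta_{l+1}$ are at most $\psi(E_0)$. Since $I(1)$ is finite and $\psi$ is monotone, $I(t)$ and $\psi(t)$ tend to zero with $t$. Thus for a sufficiently small $\epsilon'$, independent of $l$, condition (11) holds at $k=0$ and at $k=l+1$.

By induction, (11) holds for all $k$. Lemma 1 now gives (a) and (c). By (16), the multipliers converge. Since $E_k\to0$ and $\mathcal M$ is closed, (b) follows. $\square$

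The next two consequences concern rules that do not involve $z_*$. In the first, $R_k=R(z_k,\lambda_k)$, and the iteration stops if $R_k=0$.

**Corollary 1.** *Assume (A1) and (A2), and choose stationary pairs as in Theorem 1. For starting points sufficiently near $(z_*,\lambda_*)$, each of the following rules gives convergence to a point of $\{z_*\}\times\mathcal M$.*

*(i) $\rho_k=\sigma R_k^\theta$, where $\sigma>0$ and $0<\theta<2$. In this case $E_{k+1}=O(E_k^{2-|\theta-1|})$.*

*(ii) $\rho_k=R_k^2(\log(1/R_k))^\theta$, where $\theta>1$. In this case $E_{k+1}=O(E_k(\log(1/E_k))^{-\theta})$.*

**Proof.** Near $(z_*,\lambda_*)$, the quantities $R_k$ and $E_k$ are comparable. Hence $\delta_k=O(E_k^{2-\theta})$ in (i), and $\delta_k=O((\log(1/E_k))^{-\theta})$ in (ii). In a small ball, each rule therefore satisfies (7) for a gauge that equals $(\log(1/t))^{-\theta'}$ near zero, with some $\theta'>1$. This gauge has $I(1)<\infty$. The rates follow from (8). $\square$

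By (6), the order $3-\theta$ in (i) is attained in (5) for $1\le\theta<2$.

**Corollary 2.** *Assume (A1) and (A2), and let $0<\kappa\le1$ and $\epsilon>0$. There is $\epsilon'>0$ such that (a)–(c) of Theorem 1 hold whenever*

$$0<\rho_k\le\sigma_1,\qquad\rho_{k+1}\ge\kappa\rho_k,\qquad e_0^2\le\epsilon'\rho_0,\qquad\|\lambda_0-\lambda_*\|\le\epsilon' .$$

**Proof.** Reduce $\epsilon_0$ so that $\epsilon_0\le\epsilon$ and $16\bar\beta^2\epsilon_0^2\le\kappa$. If (11) holds for $k\le l$, then (8) gives

$$\delta_{k+1}\le\frac{2\bar\beta^2}{\kappa}\big(\sigma_1E_k^2+\delta_k(E_k+\delta_k)^2\big)\le\frac{\beta}{\kappa}E_k^2+\tfrac12\delta_k .$$

Thus $\sum_{k\le l+1}\delta_k\le2\delta_0+\beta E_0^2/\kappa$. Both $\delta_0$ and $E_0$ tend to zero with $\epsilon'$. Part 2 above applies with this bound in place of (15) and (7). $\square$

In particular, a fixed parameter $\rho\le\sigma_1$ allows an initial primal error of order $\sqrt\rho$, whereas (3) allows one of order $\rho$.

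## 3. Estimates for the subproblem

In this section we omit the index $k$ from $e_k,d_k,E_k,\rho_k$ and $\delta_k$. We take $r,\sigma_1,\epsilon_0\le1$ and assume (A1) and (11), with $\epsilon_0$ small. A subscript $+$ selects the components indexed by $\mathcal A_+$, and $B_k$ consists of the corresponding rows of $A_k$. Let $\hat\lambda$ be the projection of $\lambda_k$ onto the convex set $\mathcal M$, so that $\|\hat\lambda-\lambda_*\|\le\epsilon_0$.

Suppose that $z$ satisfies

$$\nabla\Phi_k(z)+\nu(z-z_*)=0\quad\text{for some }\nu\ge0. \tag{17}$$

This covers stationary points of $\Phi_k$, and also minimizers of $\Phi_k$ over a ball centered at $z_*$. Put

$$\lambda=\Lambda_k(z),\quad w=z-z_*,\quad\eta=\lambda-\hat\lambda,\quad\Delta=\lambda-\lambda_k,\quad y=c(z_k)+A_k(z-z_k)-\rho\Delta .$$

Then $\lambda\ge0$, $y\le0$ and $\lambda^Ty=0$. Moreover,

$$Q_kw+A_k^T\eta+\nu w=a,\qquad A_kw+b=y-c(z_*)+\rho\Delta, \tag{18}$$

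where

$$a=-\nabla_z\mathcal L(z_k,\hat\lambda)-Q_k(z_*-z_k),\qquad b=c(z_k)+A_k(z_*-z_k)-c(z_*).$$

Since $\nabla_z\mathcal L(z_*,\hat\lambda)=0$, Taylor's theorem gives

$$\|a\|\le\beta eE,\qquad\|b\|\le\beta e^2. \tag{19}$$

Fix $\gamma>0$ with $2\gamma\le(\lambda_*)_i$ for all $i\in\mathcal A_+$, and take $\epsilon_0\le\gamma$. Complementarity gives

$$\eta^T(y-c(z_*))=-\hat\lambda^Ty-\lambda^Tc(z_*)\ge\gamma\|y_+\|.$$

Also $2\eta^T\Delta=\|\eta\|^2+\|\Delta\|^2-d^2$. Multiplying the first equation in (18) by $w^T$ and substituting the second, we obtain

$$w^TQ_kw+\gamma\|y_+\|+\frac\rho2\big(\|\eta\|^2+\|\Delta\|^2-d^2\big)\le\|w\|\|a\|+\|\eta\|\|b\|. \tag{20}$$

This inequality will control the multiplier step. The next lemma bounds the new error in terms of that step.

**Lemma 2.** *Suppose that (A1) holds and $\lambda_*$ is noncritical. There is $r_1>0$ such that, if $(z_k,\lambda_k)$ and a stationary pair $(z,\lambda)$ both lie in $\mathcal B_{r_1}(z_*,\lambda_*)$, then*

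$$\|w\|+\operatorname{dist}(\lambda,\mathcal M)\le\beta\big(e^2+(e+\rho)\|\Delta\|\big). \tag{21}$$

**Proof.** Stationarity and expansion about $z_k$ give

$$\|\nabla_z\mathcal L(z,\lambda)\|\le\beta\|z-z_k\|(\|z-z_k\|+\|\Delta\|),\qquad\|c(z)-y\|\le\rho\|\Delta\|+\beta\|z-z_k\|^2 .$$

Since $\min\{\lambda,-y\}=0$, the sum of the two right sides bounds $R(z,\lambda)$. We have $\|z-z_k\|\le\|w\|+e$. By (10), the left side of (21) is therefore at most

$$\beta\big(e^2+(e+\rho)\|\Delta\|\big)+\beta(\|w\|+\|\Delta\|)\|w\|.$$

For small $r_1$, the last term is at most $\|w\|/2$ and can be absorbed on the left. $\square$

**Proof of Lemma 1.** Define

$$V(w)=\|Bw\|^2+\sum_{i\in\mathcal A_0}\max\{0,(Aw)_i\}^2 .$$

There are $K,\alpha>0$ such that

$$w^TQw+KV(w)\ge\alpha\|w\|^2\quad\text{for all }w. \tag{22}$$

Otherwise there would be unit vectors $w_j$ with $w_j^TQw_j+jV(w_j)<1/j$, and a limit point would violate (A2).

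Let $z\in\mathcal B_r(z_*)$ satisfy (17). Since $y\le0$ and $c_i(z_*)=0$ on $\mathcal A_+\cup\mathcal A_0$, the second equation in (18) implies

$$V(w)\le4\big(\|y_+\|^2+\rho^2\|\Delta\|^2+\|b\|^2+\|A-A_k\|^2\|w\|^2\big).$$

If $i\in\mathcal A_+$ and $y_i<0$, then $\lambda_i=0$ and $\Delta_i<0$. In that case (18) gives $(A_kw+b)_i<y_i<0$. It follows that

$$\|y_+\|\le\|A_kw+b\|\le\beta(r+\epsilon_0^2).$$

Fix $r$, and take $\epsilon_0$ and $\sigma_1$ small, so that

$$4K\|y_+\|\le\gamma,\qquad\|Q-Q_k\|+4K\|A-A_k\|^2\le\alpha/2,\qquad16K\sigma_1\le1.$$

Then (22) yields

$$w^TQ_kw+\gamma\|y_+\|\ge\frac\alpha2\|w\|^2-\frac\rho4\|\Delta\|^2-4K\|b\|^2 .$$

Insert this in (20), use $\|w\|\|a\|\le\alpha\|w\|^2/4+\|a\|^2/\alpha$ and (19), and multiply by $2/\rho$. The result is

$$\frac{\alpha}{2\rho}\|w\|^2+\|\eta\|^2+\frac12\|\Delta\|^2\le d^2+\beta\delta(E^2+\|\eta\|). \tag{23}$$

Since $e^2=\rho\delta\le\delta\le1$, we have $\delta E^2\le2\delta^2+2d^2$. Also $\beta\delta\|\eta\|\le\|\eta\|^2+\beta^2\delta^2/4$. Hence

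$$\|w\|+\|\Delta\|\le\beta(d+\delta). \tag{24}$$

After a further reduction of $\epsilon_0$, (24) shows that $\|w\|<r$, and that both $(z_k,\lambda_k)$ and $(z,\lambda)$ lie in $\mathcal B_{r_1}(z_*,\lambda_*)$. Every minimizer of $\Phi_k$ over the compact ball $\mathcal B_r(z_*)$ satisfies (17). It is therefore interior, and gives both a local minimizer and a stationary pair.

For any stationary pair with $z\in\mathcal B_r(z_*)$, (24) gives (12). Substituting it in (21) and using $\rho\delta=e^2$, we find

$$E_{k+1}\le\beta\big(e^2+(e+\rho)(d+\delta)\big)\le\bar\beta(\rho d+eE+e\delta).$$

This proves (8) once $\bar\beta(\sigma_1+2\epsilon_0)\le1/2$.

Finally, assume the strong form of (A2). The argument for (22) shows that $Q+B^TB/\sigma_1$ is positive definite for small $\sigma_1$. For small $\epsilon_0$, the same is true of $Q_k+B_k^TB_k/\sigma_1$, and hence of $Q_k+B_k^TB_k/\rho$.

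Let $(z,\lambda)$ and $(z',\lambda')$ be stationary pairs with $z,z'\in\mathcal B_r(z_*)$, and let $y,y'$ be the associated vectors. By (24), $\lambda_+$ and $\lambda'_+$ are positive for small $\epsilon_0$. Thus $y_+=y_+'=0$ and $B_k(z-z')=\rho(\lambda-\lambda')_+$. Subtract the equations (18) for the two pairs and use $(\lambda-\lambda')^T(y-y')\ge0$. This gives

$$0\ge(z-z')^TQ_k(z-z')+\rho\|\lambda-\lambda'\|^2\ge(z-z')^T\big(Q_k+B_k^TB_k/\rho\big)(z-z').$$

So $z=z'$, and the stationary pair is unique. Its primal part is then the only minimizer of $\Phi_k$ over the ball, and is a strict local minimizer. $\square$

**Proof of Theorem 3.** The proof of Theorem 1(b), (c) used only (8) and (12), so we establish these estimates under (11). Take $r,\epsilon_0\le r_1$. For a stationary pair in $\mathcal B_r(z_*,\lambda_*)$, use (21) to bound $\|w\|$ in (20). Together with (19), this gives

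$$\|\eta\|^2+\big(1-\beta(\delta+\rho)\big)\|\Delta\|^2\le d^2+\beta\delta(E^2+\|\eta\|).$$

For small $\epsilon_0$ and $\sigma_1$, the coefficient of $\|\Delta\|^2$ is at least $1/2$. Then (12) and (8) follow as they did from (23).

Now assume strict complementarity. If $r$ and $\epsilon_0$ are small, any $(z,\lambda)\in\mathcal B_r(z_*,\lambda_*)$ has $\lambda_+>0$, and the vector $y=c(z_k)+A_k(z-z_k)-\rho(\lambda-\lambda_k)$ has $y_i<0$ for $i\notin\mathcal A_+$. Such a pair is therefore stationary if and only if $\lambda_i=0$ for $i\notin\mathcal A_+$ and

$$Q_kw+B_k^T\eta_+=a,\qquad B_kw+b_+=\rho\Delta_+ . \tag{25}$$

With $x=\eta_+$ and $b'=\rho(\hat\lambda-\lambda_k)_+-b_+$, this is the square linear system

$$Q_kw+B_k^Tx=a,\qquad B_kw-\rho x=b' .$$

Noncriticality gives $\|w\|\le\beta(\|Bw\|+\|Qw+B^Tx\|)$ for all $w$ and $x$. For small $\epsilon_0$ and arbitrary right sides $(a,b')$, any solution of the system thus satisfies

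$$\|w\|\le\beta\big(\|a\|+\|b'\|+(e+\rho)\|x\|\big).$$

It also satisfies

$$\rho\|x\|^2=w^Ta-w^TQ_kw-x^Tb'\le\beta\big(\|a\|^2+\|b'\|^2+\rho(\delta+\rho)\|x\|^2\big)+\|x\|\|b'\|.$$

For small $\delta+\rho$, we conclude that $\|x\|\le\beta(\|a\|/\sqrt\rho+\|b'\|/\rho)$. Taking zero right sides shows that the system is nonsingular. For the actual right sides, (19) gives $\|w\|+\|x\|\le\beta\epsilon_0$. The resulting pair lies in $\mathcal B_r(z_*,\lambda_*)$ when $\epsilon_0$ is small relative to $r$. $\square$

## 4. Drift of the multipliers

Assume the hypotheses of Theorem 2. Let $Z$ and $N$ be the null spaces of $B$ and $B^T$, and let $P$ be the orthogonal projection onto $N$. We identify a multiplier that vanishes outside $\mathcal A_+$ with its subvector $\pi$. Then $\mathcal M=\{\pi\in\pi_*+N:\pi\ge0\}$, where $\pi_*=(\lambda_*)_+>0$. Define

$$D(\xi)=\sum_{i\in\mathcal A_+}\xi_i\nabla^2c_i(z_*),\qquad Q(\pi)=Q+D(\pi-\pi_*),\qquad q(v)=P\big(v^T\nabla^2c_i(z_*)v\big)_{i\in\mathcal A_+}.$$

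Thus $v^TD(\xi)v=\xi^Tq(v)$ for $\xi\in N$. By (A3), $q$ does not vanish identically on $Z$.

For $\pi\in\pi_*+N$ and $v\in Z$ with $q(v)\ne0$, define the potential

$$\omega(\pi,v)=\frac{v^TQ(\pi)v}{\|q(v)\|}.$$

When positive, it is the distance from $\pi$ to the hyperplane in $\pi_*+N$ on which the curvature in direction $v$ vanishes.

By (A2), $Q$ is positive definite on $Z$. Let $v_*$ maximize $\|q(v)\|/v^TQv$ on the unit sphere of $Z$. Then $\omega_*=\omega(\pi_*,v_*)>0$ is the minimum of $\omega(\pi_*,\cdot)$. It follows that

$$v^TQ(\pi)v\ge\Big(1-\frac{\|\pi-\pi_*\|}{\omega_*}\Big)v^TQv\ge(\omega_*-\|\pi-\pi_*\|)\,\|q(v)\| \tag{26}$$

for $v\in Z$ and $\pi\in\pi_*+N$ with $\|\pi-\pi_*\|\le\omega_*$.

For $0\le\epsilon\le\omega_*/2$, consider the compact set

$$\mathcal K(\epsilon)=\{(\pi,v)\in(\pi_*+N)\times Z:\ \|\pi-\pi_*\|\le\epsilon,\ \|v\|=1,\ v^TQ(\pi)v\le\omega_*\|q(v)\|\}.$$

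By (26), $\|q(v)\|$ is bounded away from zero on $\mathcal K(\omega_*/2)$. So $\omega$ has bounded first and second derivatives on a fixed neighborhood of this set in $(\pi_*+N)\times Z$.

Let $\Gamma(\epsilon)$ be the maximum of $\|\nabla_v\omega\|$ on $\mathcal K(\epsilon)$, the gradient being taken in $Z$. The sets $\mathcal K(\epsilon)$ decrease to $\mathcal K(0)$, where $v$ minimizes $\omega(\pi_*,\cdot)$ and this gradient vanishes. By compactness,

$$\Gamma(\epsilon)\to0\quad\text{as }\epsilon\to0. \tag{27}$$

**Proof of Theorem 2.** We choose $\epsilon_*\le\min\{\omega_*/4,r,\epsilon_0\}$ small, and then choose $\bar\delta\le\min\{\epsilon_*,\sigma_1,1/2\}$ small. The constants $\beta$ and those in the $O(\cdot)$ terms below do not depend on $\epsilon_*,\bar\delta,s,\psi$ or $k$.

While the iterates remain in $\mathcal B_{\epsilon_*}(z_*,\lambda_*)$, their multipliers vanish outside $\mathcal A_+$ and the steps satisfy (25). Let $p_k$ be the projection of $\pi_k=(\lambda_k)_+$ onto $\pi_*+N$. It is positive for small $\epsilon_*$, so it is also the projection onto $\mathcal M$. Let $u_k=z_k-z_*$, let $v_k$ be the projection of $u_k$ onto $Z$, and put

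$$\ell_k=\sum_{j<k}\|p_{j+1}-p_j\|.$$

We prove by induction that, as long as the iterates remain in the ball,

$$0<e_k\le s,\qquad d_k\le e_k^{2/3},\qquad\|u_k-v_k\|\le e_k^{4/3}, \tag{28}$$

$$q(v_k)\ne0,\qquad\omega(p_k,v_k)\le\omega_*-\ell_k/2. \tag{29}$$

Both statements hold at $k=0$. Suppose that they hold at $k$ and that the next iterate is also in the ball. Write $e=e_k$ and $\delta=\delta_k$.

*Part 1 (Preliminary bounds).* By (9), (28) and the definition of a gauge, $e^{1/3}\le\delta\le\bar\delta$. Hence

$$\rho_k\le e\le\delta^3,\qquad d_k\le\delta^2,\qquad\|u_k-v_k\|\le\delta e .$$

Since $\delta\le\psi(e)\le\psi(E_k)$, conditions (7) and (11) hold. Lemma 1 gives

$$\|\pi_{k+1}-\pi_k\|\le\beta\delta,\qquad E_{k+1}\le\beta\delta e. \tag{30}$$

By (26), $\omega(p_k,v_k)\ge\omega_*-\|p_k-\pi_*\|$. Combining this with (29) and $p_0=\pi_*$, we get

$$\|p_k-\pi_*\|\le\ell_k\le2\|p_k-\pi_*\|\le2\epsilon_*\le\omega_*/2. \tag{31}$$

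The matrices $Q(p_k)$ are uniformly positive definite on $Z$ by (26). Since $\|v_k\|\ge e/2$, (29) implies $\|q(v_k)\|\ge e^2/\beta$.

Put $\xi=q(v_k)/\|q(v_k)\|$ and $\tau=\|q(v_k)\|/(2\rho_k)$, and define $\bar v\in Z$ by

$$x^TQ(p_k)\bar v=x^TD(\xi)v_k\quad\text{for all }x\in Z.$$

Taking $x=v_k$ gives $v_k^TQ(p_k)\bar v=\|q(v_k)\|$. Therefore

$$\delta/\beta\le\tau\le\beta\delta,\qquad\|\bar v\|\ge e/\beta. \tag{32}$$

*Part 2 (Expansion of the step).* In (25) we have $w=u_{k+1}$. Taylor's theorem gives $Pb_+=-\frac12q(u_k)+O(e^3)$. Since $PB=0$, (30) gives $PB_kw=O(\delta e^2)$. Also $q(u_k)=q(v_k)+O(\delta e^2)$. Applying $P$ to the second equation in (25) and dividing by $\rho_k=e^2/\delta$, we obtain

$$p_{k+1}-p_k=-\tau\xi+O(\delta^2). \tag{33}$$

The same equation and (30) give $Bw=O(e^2)$, so

$$u_{k+1}-v_{k+1}=O(e^2). \tag{34}$$

In the first equation of (25), $\eta_+=\pi_{k+1}-p_k=-\tau\xi+O(\delta^2)$ by (30) and (33). Furthermore,

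$$a=O(\delta^2e),\qquad Q_k=Q(p_k)+O(\delta^2),\qquad B_k^T\eta_+=B^T\eta_++D(\eta_+)u_k+O(\delta e^2).$$

With (30) and (34), that equation becomes

$$Q(p_k)v_{k+1}+B^T\eta_+=\tau D(\xi)v_k+O(\delta^2e).$$

Taking inner products with vectors in $Z$ and using uniform positive definiteness, we get

$$v_{k+1}=\tau\bar v+O(\delta^2e). \tag{35}$$

For small $\bar\delta$, (30), (32) and (35) imply

$$\delta_ke_k/\beta\le e_{k+1}\le e_k/2. \tag{36}$$

Hence $d_{k+1}\le\beta e_{k+1}$ by (30). Since $e^2\le(\delta e)^{3/2}$, (34) gives $\|u_{k+1}-v_{k+1}\|\le\beta e_{k+1}^{3/2}$. As $e_{k+1}\le\bar\delta^3$, these bounds imply (28) at $k+1$ when $\bar\delta$ is small.

*Part 3 (Decrease of the potential).* Take $\bar\delta$ small enough that $\tau\le\epsilon_*$. Then $\tau\le\omega(p_k,v_k)$, because the latter is at least $3\omega_*/4$. By (29) and (31), Lemma 3 in the Appendix applies and gives

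$$\omega(p_k-\tau\xi,\bar v)\le\omega(p_k,v_k)-\tau .$$

In particular, $(p_k-\tau\xi,\bar v/\|\bar v\|)\in\mathcal K(2\epsilon_*)$.

By (32), (33) and (35), the point $(p_{k+1},v_{k+1}/\|\tau\bar v\|)$ differs from this one by $O(\delta^2)$ in the first argument and by $O(\delta)$ in the second. For small $\bar\delta$, the segment joining them lies in the neighborhood where $\omega$ is smooth, and so $q(v_{k+1})\ne0$. Since $\omega$ is invariant under scaling of $v$, Taylor's theorem gives

$$\omega(p_{k+1},v_{k+1})\le\omega(p_k,v_k)-\tau+\beta\big(\Gamma(2\epsilon_*)+\delta\big)\delta .$$

By (27) and (32), we can choose $\epsilon_*$ and then $\bar\delta$ so that the last term is at most $\tau/4$. By (33), we can also arrange that

$$\tau/2\le\|p_{k+1}-p_k\|\le3\tau/2. \tag{37}$$

The potential then decreases by at least $\|p_{k+1}-p_k\|/2$. This proves (29) at $k+1$ and completes the induction.

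*Part 4 (Escape).* Suppose that the iterates never leave the ball. By (31), (32) and (37), $\sum_k\delta_k<\infty$.

Put $\tilde\psi=\min\{\psi,\bar\delta\}$, so that $\delta_k=\tilde\psi(e_k)\le1/2$. Monotonicity and (36) give

$$\int_{e_{k+1}}^{e_k}\frac{\tilde\psi(t)}{\log(1/\tilde\psi(t))}\,\frac{dt}t\le\frac{\delta_k}{\log(1/\delta_k)}\log\frac{\beta}{\delta_k}\le\beta\delta_k .$$

Since $e_k\to0$, the integral over $(0,s)$ is finite. This forces $\tilde\psi(t)\to0$ as $t\to0$, so $\tilde\psi=\psi$ near zero. Thus $I(1)<\infty$, contrary to the hypothesis. $\square$

## Appendix: A bound for a Rayleigh quotient

It is classical that a step of the power method does not decrease the Rayleigh quotient of a positive semidefinite operator. The proof below uses a version of this fact for an operator that may be indefinite. The notation and hypotheses are those of Section 4.

**Lemma 3.** *Let $\pi\in\pi_*+N$, let $v\in Z$ with $q(v)\ne0$, and suppose that*

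$$\|\pi-\pi_*\|\le\ell\le\omega_*/2,\qquad\omega(\pi,v)\le\omega_*-\ell/2 .$$

*Put $\xi=q(v)/\|q(v)\|$, and let $\bar v\in Z$ satisfy $x^TQ(\pi)\bar v=x^TD(\xi)v$ for all $x\in Z$. Then $q(\bar v)\ne0$, and*

$$\omega(\pi-\tau\xi,\bar v)\le\omega(\pi,v)-\tau\quad\text{for }0\le\tau\le\omega(\pi,v).$$

**Proof.** Write $\omega=\omega(\pi,v)$, which is positive by (26). Since $v^TQ(\pi-\omega\xi)v=0$, (26) implies $\|\pi-\omega\xi-\pi_*\|\ge\omega_*$. The parallelogram law then gives

$$\|\pi+\omega\xi-\pi_*\|^2\le2\ell^2+2(\omega_*-\ell/2)^2-\omega_*^2=\omega_*^2-2\omega_*\ell+\tfrac52\ell^2\le\omega_*^2 .$$

By (26) again, $Q(\pi)+\omega D(\xi)$ is positive semidefinite on $Z$.

Equip $Z$ with the inner product $\langle x,x'\rangle=x^TQ(\pi)x'$, and define the self-adjoint operator $T$ by $\langle x,Tx'\rangle=x^TD(\xi)x'$. Put $\mu=1/\omega$. Then $\bar v=Tv$, $\langle v,Tv\rangle=\mu\langle v,v\rangle>0$, and $T+\mu$ is positive semidefinite. Consequently,

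$$0\le\big\langle(T-\mu)v,(T+\mu)(T-\mu)v\big\rangle=\big\langle v,(T^3-\mu T^2-\mu^2T+\mu^3)v\big\rangle=\langle\bar v,T\bar v\rangle-\mu\langle\bar v,\bar v\rangle .$$

Since $\bar v\ne0$, this says that $0<\bar v^TQ(\pi)\bar v\le\omega\,\xi^Tq(\bar v)$. Hence $q(\bar v)\ne0$, and

$$\bar v^TQ(\pi-\tau\xi)\bar v\le(\omega-\tau)\,\xi^Tq(\bar v)\le(\omega-\tau)\|q(\bar v)\|.\qquad\square$$
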